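# Random Reshuffling Has the Better Convergence Rate for Gibbs Sampling on Binary Ferromagnets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs sampler can choose its variables independently at random, or it can visit them in a fresh random permutation in every epoch. The second method, *random reshuffling*, would always have an asymptotic rate at least as good if the noncommutative AM-GM inequality of Recht and Ré were true. De Sa gave explicit counterexamples to that inequality, including Markov chains, but suggested that some version might hold for Gibbs sampling. We prove that it holds strictly for every nontrivial irreducible Gibbs sampler on an attractive distribution over binary variables. This class includes the ferromagnetic Ising model on any graph, at any temperature and with any fields. We deduce the result from a comparison that holds at all times. From the top or bottom state, one reshuffled epoch of $n$ updates does at least as well as $1+\mathrm{Poisson}(n)$ independent updates, in stochastic order and in every $f$-divergence. For even $n$, the mean $n+1$ in the underlying inequality cannot be increased. With a fixed order, or with three-valued variables, sampling without replacement can instead mix polynomially more slowly.

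## 1 Introduction

Gibbs sampling draws from a distribution $\pi$ on $n$ variables by resampling one variable at a time from its conditional distribution. Most of its theory assumes that each variable is picked uniformly, *with replacement*. Implementations tend to work in epochs that visit each variable once. When each epoch uses a new uniform permutation, the method is called random reshuffling. It is natural to ask whether guarantees for the first sampler remain valid for the second.

Recht and Ré [18] proposed an inequality that would settle such questions for many algorithms at once.

**Conjecture 1** (Recht and Ré)**.** *All positive semidefinite matrices $A_1,\dots,A_n$ satisfy*

$$\Big\|\frac1{n!}\sum_{\sigma}A_{\sigma(1)}\cdots A_{\sigma(n)}\Big\|\le\Big\|\frac1n\sum_{i=1}^nA_i\Big\|^n,\tag{1}$$

*where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$.*

The conjecture is false [3, 11]. De Sa [3, Appendix B] also considered its analogue for Markov chains. Let $W$ be the transition matrix of one reshuffled epoch, $P$ that of one with-replacement update, and $d(\cdot)$ the worst-case total variation distance to $\pi$. The analogue states that

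$$d(W^t)\le d(P^{nt})\qquad\text{for all sufficiently large }t.\tag{2}$$

He built reversible chains that violate (2). He also noted that they are artificial, and left open whether a statement of this kind holds in more typical settings such as Gibbs sampling.

We prove both (1) and (2) for Gibbs sampling on attractive binary models. We assume nothing about the degree, the strength of the interactions, or how quickly the chain mixes. The proof rests on a correlation inequality which says that repeated updates of one binary variable have diminishing returns. The results are organized as follows.

- In Section 2, we prove that one reshuffled epoch dominates $1+\mathrm{Poisson}(n)$ with-replacement updates, and that the mean $n+1$ is optimal for even $n$.
- In Section 3, we deduce (1), with strict inequality, and (2).
- In Section 4, we compare the samplers at finite times. From the top and bottom states, reshuffling is never slower beyond lower-order terms, and it is faster by at most a factor $O(\log n)$. Passing to arbitrary starts multiplies the error bound by $2n$.
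- In Section 5, we show that the finite-time comparison fails by polynomial factors if the order is fixed or the variables take three values.

### 1.1 Notation

Let $\pi$ be a distribution on $\{0,1\}^n$ with support $\Omega$, ordered coordinatewise, and write $|x|=\sum_ix_i$. A function on $\Omega$ is *increasing* if $x\le y$ implies $f(x)\le f(y)$. We use the inner product $\langle f,g\rangle=\mathbf E_\pi[fg]$ and its norm. For an operator, $\|\cdot\|$ is the induced norm on functions of mean zero.

Let $P_i$ be the transition matrix that resamples $x_i$. It is an orthogonal projection, and so is $Q_i=I-P_i$. For a word $w=w_1\cdots w_\ell$ with letters in $\{1,\dots,n\}$, put $P_w=P_{w_1}\cdots P_{w_\ell}$. The adjoint $P_w^*$ corresponds to the reversed word. We study the self-adjoint transition matrices

$$P=\frac1n\sum_{i=1}^nP_i,\qquad W=\frac1{n!}\sum_\sigma P_{\sigma(1)}\cdots P_{\sigma(n)},\qquad R=Pe^{n(P-I)}.$$

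Thus $R$ performs $1+\mathrm{Poisson}(n)$ with-replacement updates. For a transition matrix $K$, let $d(K)=\max_{x\in\Omega}\|K(x,\cdot)-\pi\|_{\rm TV}$. Finally, $H_n=1+\frac12+\dots+\frac1n$.

### 1.2 Related Work

Lai and Lim [11] and De Sa [3] disproved (1). It does hold for matrices close to the identity. Peng [15] proved it for $(1-\alpha)I\preceq A_i\preceq I$ with $\alpha$ of order $n^{-2}$, and Liu [14] reached the optimal order $n^{-1/2}$. Gibbs updates are singular, so these results do not apply. For smooth strongly convex optimization, Li and Sun [13] showed that reshuffled coordinate descent matches the worst-case complexity of independent sampling up to a constant. Our comparison is for each individual model and loses no constant in the rate.

For Gibbs sampling, it was long conjectured that fixed and random scans have mixing times within a logarithmic factor of each other [4, 12]. He et al. [9] and Roberts and Rosenthal [19] gave counterexamples. The comparisons for general models in [7, 9] lose polynomial factors. Blanca and Rafid [2] derive mixing bounds for fixed orders from approximate tensorization of entropy.

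The closest work is the censoring inequality of Peres and Winkler [16]. It says that in a monotone system started from the top, deleting updates cannot help. They use it to compare scans, with losses that depend on $n$ or on the degree. Fill and Kahn [5] recast censoring in terms of the bilinear order that we use. We take from these two papers the arguments that pass from this order to distances.

Censoring compares a word with its subwords. A with-replacement word typically repeats a letter within about $\sqrt n$ steps, so only about that much of it fits inside one permutation. Our new ingredient, Lemma 2, bounds what those repeats can contribute. The resulting theorem is in the spirit of Hoeffding's comparison of sums sampled with and without replacement [10].

## 2 Comparing One Epoch

We study the following class of distributions [6].

**Definition 1.** A distribution $\pi$ is *attractive* if, for all $x$ and $y$,

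$$\pi(x\vee y)\,\pi(x\wedge y)\ge\pi(x)\,\pi(y),\tag{3}$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Such distributions are also called log-supermodular. Binary examples include:

- Ising models and Boltzmann machines with nonnegative couplings and arbitrary fields;
- random-cluster models with $q\ge1$;
- hard-core models on bipartite graphs, after complementing the variables on one side.

By (3), the support has a largest state $\top$ and a smallest state $\bot$.

We recall the standard monotone coupling. Let $x^0$ and $x^1$ denote $x$ with coordinate $i$ set to $0$ and to $1$, and let $p_i(x)=\pi(x^1)/(\pi(x^0)+\pi(x^1))$. For $x\le y$ in $\Omega$, applying (3) to $x^1$ and $y^0$ gives $p_i(x)\le p_i(y)$. Updates that share a uniform random variable $U$, and set $x_i=1$ when $U\le p_i(x)$, therefore preserve the order. In particular, **every $P_w$ and $P_w^*$ maps increasing functions to increasing functions.**

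**Theorem 1** (Reshuffling Inequality)**.** *Let $\pi$ be an attractive distribution on $\{0,1\}^n$. For all increasing $f,g$ and all integers $t\ge1$,*

$$\langle f,W^tg\rangle\le\langle f,R^tg\rangle.\tag{4}$$

To interpret this, take $f$ to be the density of the point mass at $\top$. Both chains then descend toward $\pi$, and (4) says that the reshuffled chain is stochastically lower after every epoch.

The idea of the proof is to hold the updates of all other variables fixed and ask how much the updates of variable $i$ achieve. Several such updates achieve at most the sum of what each would achieve alone. So, given one update on average, it is best to make exactly one. We apply this to each variable in turn.

### 2.1 Repeated Updates Have Diminishing Returns

The first lemma is the only step in the proof that needs the variables to be binary.

**Lemma 1.** *If $f,g$ are increasing and $u$ is a possibly empty word that does not contain $i$, then*

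$$\langle Q_if,\;P_uQ_ig\rangle\ge0.$$

*Proof.* Let $\mathcal C_i$ be the set of functions that are nonnegative where $x_i=1$ and nonpositive where $x_i=0$. Resampling coordinate $i$ can only lower a state with $x_i=1$, and can only raise a state with $x_i=0$. Hence $Q_ih=h-P_ih$ lies in $\mathcal C_i$ for every increasing $h$.

For $j\ne i$, the operator $P_j$ averages over states with the same value of $x_i$, so it preserves $\mathcal C_i$. Thus $Q_if$ and $P_uQ_ig$ both lie in $\mathcal C_i$, and their product is nonnegative at every state. $\square$

Now let $v$ be a word of length $M$ that does not contain $i$. It has $M+1$ *gaps*, counting both ends, which we number $0,\dots,M$ from left to right. For a set $S$ of gaps, let $v^S$ be the word obtained by inserting one $i$ into each gap in $S$.

**Lemma 2** (Diminishing Returns)**.** *Let $\pi$ be attractive, let $f,g$ be increasing, and put $F_v(S)=\langle f,P_{v^S}g\rangle$. Then*

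$$F_v(\varnothing)-F_v(S)\le\sum_{j\in S}\big(F_v(\varnothing)-F_v(\{j\})\big).\tag{5}$$

*Proof.* For a gap $j$ and a set $T$ of gaps to its right, define

$$\Delta_j(T)=F_v(T)-F_v(T\cup\{j\}).$$

Suppose $T$ is nonempty, and let $l=\min T$. Split the word $v^{T\cup\{j\}}$ at the letters inserted in gaps $j$ and $l$, writing it as $a\,i\,u\,i\,b$. The word $u$ does not contain $i$. Hence

$$\begin{aligned}\Delta_j(T\setminus\{l\})-\Delta_j(T)&=\langle f,P_aQ_iP_uP_bg\rangle-\langle f,P_aQ_iP_uP_iP_bg\rangle\\&=\langle Q_iP_a^*f,\;P_uQ_iP_bg\rangle.\end{aligned}$$

This is nonnegative by Lemma 1, because $P_a^*f$ and $P_bg$ are increasing. Removing the elements of $T$ from left to right gives $\Delta_j(T)\le\Delta_j(\varnothing)$.

The left side of (5) telescopes to $\sum_{j\in S}\Delta_j(\{l\in S:l>j\})$, which is therefore at most $\sum_{j\in S}\Delta_j(\varnothing)$. $\square$

### 2.2 Removing the Repeats

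Fix increasing $f$ and $g$. For a vector $k=(k_1,\dots,k_n)$ of nonnegative integers, let $\Phi(k)$ be the average of $\langle f,P_wg\rangle$ over all words with exactly $k_i$ copies of each letter $i$. We weight this average by the length of the word:

$$\Psi(k)=(k_1+\dots+k_n)\,\Phi(k).$$

This weight produces the extra update in $R$, which we will need to obtain the exact exponent $n$ in (1).

**Lemma 3.** *Let $\pi$ be attractive. Fix all coordinates of $k$ except the $i$th, and regard $\Phi$ and $\Psi$ as functions of that coordinate. If $Z$ is a nonnegative integer random variable with mean $1$, then $\mathbf E\,\Psi(Z)\ge\Psi(1)$.*

*Proof.* Let $M=\sum_{j\ne i}k_j$ and $r\ge1$. To draw a uniform word with $r$ copies of $i$, draw a uniform word $v$ on the other letters. Then independently draw the numbers $(r_0,\dots,r_M)$ of copies of $i$ in its gaps, uniformly among nonnegative integer vectors with sum $r$.

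These numbers are exchangeable, and $r_0>0$ exactly when the word begins with $i$. So each gap is occupied with probability $r/(M+r)$. Since $P_i^2=P_i$, only the set of occupied gaps matters. Put

$$G=\mathbf E_v\sum_{j=0}^M\big(F_v(\varnothing)-F_v(\{j\})\big),$$

which does not depend on $r$. Averaging (5) gives

$$\Phi(0)-\Phi(r)\le\frac r{M+r}\,G,$$

with equality when $r=1$. Therefore

$$\Psi(r)\ge(M+r)\,\Phi(0)-rG,$$

and this also holds for $r=0$. The right side is affine in $r$ and equals $\Psi(1)$ at $r=1$. Taking expectations proves the lemma. $\square$

*Proof of Theorem 1.* Let $Z_1,\dots,Z_n$ be independent $\mathrm{Poisson}(1)$ variables with sum $N$. Replace them by $1$ one at a time, conditioning on the others and applying Lemma 3. This gives

$$n\langle f,Wg\rangle=\Psi(1,\dots,1)\le\mathbf E\,\Psi(Z_1,\dots,Z_n).$$

Given $N$, the counts are multinomial, so a uniform word with these counts consists of $N$ independent uniform letters. The right side is therefore

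$$\sum_{\ell\ge0}e^{-n}\frac{n^\ell}{\ell!}\;\ell\,\langle f,P^\ell g\rangle=n\langle f,Pe^{n(P-I)}g\rangle.$$

This proves (4) for $t=1$. For general $t$, write

$$\langle f,(R^t-W^t)g\rangle=\sum_{j=0}^{t-1}\big\langle W^jf,\;(R-W)R^{t-1-j}g\big\rangle.$$

Each term is nonnegative, because $W$ and $R$ preserve increasing functions. $\square$

### 2.3 The Number of Updates is Optimal

An epoch cannot be credited with more than $n+1$ independent updates on average.

**Statement 1.** *Let $n$ be even and let $N$ be a nonnegative integer random variable. Suppose that $\langle f,Wg\rangle\le\mathbf E\langle f,P^Ng\rangle$ for every ferromagnetic Ising model on $n$ spins and all increasing $f,g$. Then $\mathbf EN\le n+1$.*

The extremal example is the Curie–Weiss model at very low temperature. Appendix A gives the calculation.

## 3 The Recht–Ré Inequality Holds for Attractive Binary Models

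On the space of mean-zero functions, the $P_i$ are positive semidefinite, and (1) reads $\|W\|\le\|P\|^n$. Theorem 1 concerns only increasing functions, but these span the whole space. That is enough to control the norm.

**Theorem 2.** *Let $\pi$ be an attractive distribution on $\{0,1\}^n$, with $n\ge2$ and $|\Omega|\ge2$. Suppose $P$ is irreducible, and let $\rho=\|P\|$. Then*

$$1-2n(1-\rho)\;\le\;\|W\|\;\le\;\rho\,e^{-n(1-\rho)}\;<\;\rho^n.$$

*Moreover, $d(W^t)/d(P^{nt})\to0$ as $t\to\infty$. In particular, (1) and (2) hold.*

*Proof.* On mean-zero functions the spectrum of $P$ lies in $[0,\rho]$, and $\rho<1$. Hence $\|R\|=\rho e^{-n(1-\rho)}$. If $g$ is increasing with mean zero, Theorem 1 gives

$$\|W^tg\|^2=\langle g,W^{2t}g\rangle\le\|R\|^{2t}\|g\|^2.$$

Any function $h$ is the difference of the increasing functions $h(x)+c|x|$ and $c|x|$, where $c=2\max|h|$. After centering these, we get $\|W^th\|=O(\|R\|^t)$ for every mean-zero $h$. Applying this to the eigenfunctions of $W$ shows that $\|W\|\le\|R\|$.

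For the strict inequality, pick a coordinate $x_i$ that is not constant on $\Omega$. The function $x_i-\mathbf E_\pi x_i$ is fixed by every $P_j$ with $j\ne i$, so $\rho\ge1-1/n$. For any $\theta\in[1-1/n,1)$,

$$(n-1)\log\frac1\theta<(n-1)\frac{1-\theta}\theta\le n(1-\theta),\qquad\text{and hence}\qquad\theta e^{-n(1-\theta)}<\theta^n.\tag{6}$$

Every reversible $K$ satisfies the standard bounds $\frac12\|K\|\le d(K)\le\frac12\pi_{\min}^{-1/2}\|K\|$, where $\pi_{\min}=\min_{x\in\Omega}\pi(x)$; see [12, Chapter 12]. Therefore

$$\frac{d(W^t)}{d(P^{nt})}\le\pi_{\min}^{-1/2}\Big(\frac{\|W\|}{\rho^n}\Big)^t\longrightarrow0.$$

The lower bound follows from a known argument for products of projections [1, 8]. Let $g$ be a unit mean-zero eigenfunction of $P$ with eigenvalue $\rho$, so that $\sum_i\|Q_ig\|^2=n(1-\rho)$. Fix a permutation $\sigma$, and set $g_0=g$, $g_j=P_{\sigma(j)}g_{j-1}$ and $a=\langle g,g-g_n\rangle$. Then

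$$a=\sum_j\langle Q_{\sigma(j)}g,\;g_{j-1}-g_j\rangle,\qquad\sum_j\|g_{j-1}-g_j\|^2=1-\|g_n\|^2\le2a.$$

Cauchy–Schwarz gives $a\le2n(1-\rho)$. Averaging over $\sigma$ yields $\langle g,Wg\rangle\ge1-2n(1-\rho)$. $\square$

For slowly mixing models, where $n(1-\rho)\to0$, the spectral gap of one epoch therefore lies between $(1-o(1))(n+1)$ and $2n$ times the gap of one random update.

## 4 Comparing the Samplers at Finite Times

Converting a spectral bound into a mixing time can cost a factor $\log(1/\pi_{\min})$, which is at least of order $n$ when $\pi$ has full support. Theorem 1 lets us avoid this cost.

For a continuous convex function $\varphi$ on $[0,\infty)$, let $D_\varphi(\mu)=\mathbf E_\pi\varphi(\mu/\pi)$. These $f$-divergences include total variation, relative entropy and the $\chi^2$ divergence. Also let

$$d_\pm(K)=\max_{x\in\{\top,\bot\}}\|K(x,\cdot)-\pi\|_{\rm TV}.$$

**Theorem 3.** *Let $\pi$ be an attractive distribution on $\{0,1\}^n$. Let $t\ge1$, and let $N_t$ be distributed as $t+\mathrm{Poisson}(nt)$.*

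*(a) Suppose the initial density $\mu/\pi$ is increasing or decreasing, as it is for a start at $\top$ or $\bot$. Then for every such $\varphi$,*

$$D_\varphi(\mu W^t)\le D_\varphi(\mu R^t)\le\mathbf E\,D_\varphi(\mu P^{N_t}).$$

*(b) For arbitrary starts, $d(W^t)\le2n\,d_\pm(W^t)\le2n\,d_\pm(R^t)$.*

*(c) Conversely, for every $m\ge1$, $d_\pm(P^m)\le d_\pm(W^t)+ntH_n/m$.*

We prove this in Appendix B. The random number of updates is easy to remove.

**Corollary 1.** *In the setting of Theorem 3, with $n\ge2$, every integer $0\le m\le nt$ satisfies*

$$d_\pm(W^t)\le d_\pm(P^m)+\exp\Big(-\frac{(nt-m)^2}{2nt}\Big).$$

*If $d_\pm(P^m)\le C\theta^m$ for all $m$, where $1-1/n\le\theta<1$, then*

$$d_\pm(W^t)\le C\theta^{nt}\qquad\text{and}\qquad d(W^t)\le2nC\theta^{nt}.$$

*Proof.* Part (a) gives $d_\pm(W^t)\le\mathbf E\,d_\pm(P^{N_t})$. The distance $d_\pm(P^m)$ is nonincreasing in $m$, so the first claim follows from the Poisson tail bound $\Pr(\mathrm{Poisson}(\lambda)\le\lambda-z)\le e^{-z^2/(2\lambda)}$. For the second, combine $\mathbf E\,\theta^{N_t}=(\theta e^{-n(1-\theta)})^t$ with (6) and part (b). $\square$

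Fix an accuracy $\varepsilon$ and consider starts at $\top$ and $\bot$. If with-replacement sampling reaches accuracy $\varepsilon$ in $m$ updates, then reshuffling reaches $2\varepsilon$ in $m+O(\sqrt m)$ updates, rounded up to a whole epoch. If reshuffling reaches $\varepsilon$ in $m$ updates, then with-replacement sampling reaches $2\varepsilon$ in $O(m\log n)$. Independent fair spins show that the logarithm is needed. So the relation once conjectured for fixed scans holds, from these starts, for the reshuffled scan on every attractive binary model.

## 5 Fixed Orders and Three-Valued Variables Can Be Much Slower

Our proof uses the random order, through Lemma 3, and the binary alphabet, through Lemma 1. Neither can be dropped from the finite-time comparison.

**Theorem 4.** *Let $m\ge2$ be an integer.*

*(a) There are a ferromagnetic Ising model with fields on $n=m^2$ spins and a fixed scan order such that, after $m-1$ epochs from $\bot$, the distance to $\pi$ in total variation is at least $3/4$.*

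*(b) There is a distribution satisfying (3) on $n=2m^4$ variables, each with at most three values, such that after $m$ epochs from $\bot$ this distance is at least $3/4$. This holds for random reshuffling and for every choice of the $m$ permutations.*

*In both models, $d(P^\ell)\le1/4$ for $\ell=\lceil8n(26+3H_n)\rceil$.*

The slowdowns are of order at least $n^{1/2}/\log n$ and $n^{1/4}/\log n$, respectively. Both models are cascades of $m$ layers, in which a single success in one layer unlocks the next. They are layered relatives of the "sequence of dependencies" model of He et al. [9].

In (a), the fixed order visits the layers backwards. In (b), a success requires updating one variable twice, with an update of a partner in between. Independent sampling quickly produces this pattern somewhere in a wide layer, whereas a permutation never contains it. Appendix C gives the details.

The classical censoring inequality [16] holds for the model in (b). Censoring alone therefore cannot imply Theorem 1.

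## 6 Conclusion

For Gibbs sampling on attractive binary models, the Recht–Ré inequality is true, and reshuffling has a strictly better asymptotic rate than sampling with replacement. From the top and bottom states, the comparison holds at every time against a Poisson-randomized number of updates. The reason is that repeated updates of a binary variable have diminishing returns.

We have not shown that $d(W^t)\le d(P^{nt})$ for *every* $t$, and we do not know whether the factor $2n$ for arbitrary starts can be removed. It also remains open whether a single random permutation, reused in every epoch, typically performs as well on these models.

## Broader Impact

These results allow existing convergence guarantees to be applied to a common way of implementing Gibbs sampling. They are mathematical in nature, and we see no direct societal risk arising from them.

## A Derivation of Statement 1

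Take $\pi(x)\propto\exp(\beta(|x|-n/2)^2)$ and the increasing function $f=g=\operatorname{sign}(|x|-n/2)$, with $\operatorname{sign}(0)=0$. Let $\delta$ be the probability of the middle level $\{|x|=n/2\}$. Let $\xi_i$ equal $2x_i-1$ on that level and $0$ elsewhere. We send $\beta\to\infty$ with $n$ fixed.

Each neighbor of a middle state is $e^\beta$ times as likely as that state. Computing on each pair of states that differ in one coordinate gives, for all $i$ and $j$,

$$\|Q_ig-\xi_i\|^2=\|P_j\xi_i\|^2=\frac{\delta}{1+e^\beta}=o(\delta).\tag{7}$$

We also have $\langle\xi_i,\xi_j\rangle=\delta\,c(i,j)$, where $c(i,i)=1$ and $c(i,j)=-1/(n-1)$ for $i\ne j$. This follows from symmetry and $\sum_i\xi_i=0$.

For a word $w$ of length $\ell$, telescoping twice gives

$$I-P_w=\sum_{s=1}^{\ell}Q_{w_s}-\sum_{r<s}Q_{w_r}P_{w_{r+1}}\cdots P_{w_{s-1}}Q_{w_s}.$$

Pair both sides with $g$. By (7), the terms with $s>r+1$ contribute $o(\delta)$. Hence

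$$\frac{\langle g,(I-P_w)g\rangle}{\delta}\longrightarrow\ell-\sum_{s=1}^{\ell-1}c(w_s,w_{s+1}).$$

For a permutation, the limit is $n+1$. For $\ell$ independent uniform letters, its mean is $\ell$.

The hypothesis gives $\langle g,(I-W)g\rangle\ge\mathbf E\langle g,(I-P^N)g\rangle$, and the quantity inside the expectation is nonnegative. Dividing by $\delta$ and applying Fatou's lemma yields $n+1\ge\mathbf EN$. $\square$

## B Proof of Theorem 3

We use the following observation, which goes back to [5, 16].

**Lemma 4.** *Let $a,b$ be densities with respect to $\pi$. Suppose $a$ is increasing and $\langle a,g\rangle\le\langle b,g\rangle$ for all increasing $g$. Then $\mathbf E_\pi\varphi(a)\le\mathbf E_\pi\varphi(b)$ for every continuous convex $\varphi$.*

*Proof.* Since $a$ and $b$ take finitely many values, we may assume that $\varphi$ is piecewise linear. Its right derivative $\varphi'$ is nondecreasing, so $\varphi'(a)$ is an increasing function on $\Omega$. By convexity,

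$$\mathbf E_\pi[\varphi(b)-\varphi(a)]\ge\langle b-a,\varphi'(a)\rangle\ge0.\qquad\square$$

**Part (a).** Complementing all coordinates preserves (3), so we may assume that $f=\mu/\pi$ is increasing. The densities of $\mu W^t$ and $\mu R^t$ are $W^tf$ and $R^tf$. By Theorem 1 they satisfy the hypotheses of Lemma 4, which gives the first inequality. The second is Jensen's inequality, since $R^t=\mathbf E P^{N_t}$.

**Part (b).** We use the usual sandwiching argument [17]. Run the reshuffled chain from $\top$, from $\bot$, from $x$ and from a sample of $\pi$, with shared permutations and uniform variables. The last two chains stay between the first two, whose final states we call $X^\top\ge X^\bot$. Hence

$$\|W^t(x,\cdot)-\pi\|_{\rm TV}\le\Pr(X^\top\ne X^\bot)\le\mathbf E|X^\top|-\mathbf E|X^\bot|\le2n\,d_\pm(W^t).$$

Part (a) gives $d_\pm(W^t)\le d_\pm(R^t)$.

**Part (c).** By symmetry, it suffices to start from $\top$, whose density we call $f$. Cut a sequence of independent uniform letters into rounds, ending each round as soon as it contains all $n$ letters. The total length $\tau$ of the first $t$ rounds has mean $ntH_n$. The first occurrences of the letters within these rounds form $t$ independent uniform permutations.

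Let $w$ consist of the first $\max(m,\tau)$ letters. It contains those permutations as a subword. For increasing $g$, deleting the middle letter from a word $u\,i\,v$ changes $\langle f,P_uP_iP_vg\rangle$ by

$$\langle Q_iP_u^*f,\;Q_iP_vg\rangle\ge0,$$

by Lemma 1. This is the censoring inequality. It follows that the increasing density $a=\mathbf E[P_w^*f]$ satisfies $\langle a,g\rangle\le\langle W^tf,g\rangle$ for all increasing $g$.

By Lemma 4, the distribution with density $a$ is within $d_\pm(W^t)$ of $\pi$. It differs from $P^m(\top,\cdot)$ in total variation by at most $\Pr(\tau>m)\le ntH_n/m$. $\square$

## C Proof of Theorem 4

### C.1 A Ferromagnetic Cascade

Consider bits $z_1,z_2,\dots$, finite in number. Each bit is either a *root* or has a nonempty set of *parents* of smaller index. Let $q_j(z)$ be the number of parents of bit $j$ that equal $1$, and put $q_j=1$ for a root. Call bit $j$ *enabled* if $q_j(z)\ge1$. Define

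$$V(z)=\sum_j5^{-j}z_j\big(q_j(z)-\tfrac12\big),\qquad\pi(z)\propto e^{\beta V(z)}.$$

This is a ferromagnetic Ising model with fields. Changing $z_j$ from $0$ to $1$ changes $V$ by

$$5^{-j}\big(q_j(z)-\tfrac12\big)+\sum_{l\text{ a child of }j}5^{-l}z_l.\tag{8}$$

The last sum lies in $[0,5^{-j}/4]$. So (8) is at least $5^{-j}/2$ when $j$ is enabled, and at most $-5^{-j}/4$ otherwise. As $\beta\to\infty$, an update sets $z_j=1$ exactly when $j$ is enabled.

### C.2 The Two Models

**Model (a).** Use $m$ layers of $m$ bits. The first layer consists of roots, and every other bit has the whole previous layer as its parents. Scan the layers from last to first. In the limiting dynamics started at $\bot$, only the first $t$ layers contain ones after $t$ epochs. So the state after $m-1$ epochs is not $\top$.

**Model (b).** Use $m$ layers of $m^3$ cells, each containing three bits $a,b,c$. The parent of $c$ is $b$, and the parent of $b$ is $a$. The parents of $a$ are all the $c$-bits of the previous layer, and $a$ is a root in the first layer.

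Restrict to $c\le a$ in each cell, and merge these two bits into one variable $y=a+c\in\{0,1,2\}$. This leaves $2m^4$ variables. The function $V$ is a sum of one-variable terms and nonnegative multiples of products of increasing functions of two different variables. Hence (3) holds.

Within a cell, $V$ has no $ac$ term, so the increments (8) for $a$ and $c$ add. If $a$ has index $j$, the increment for $c$ has magnitude at most $\frac34\,5^{-j-2}<5^{-j}/4$. The limiting update of $y$ is therefore

$$y\leftarrow\begin{cases}1+b&\text{if }a\text{ is enabled},\\0&\text{otherwise}.\end{cases}$$

Start the limiting dynamics at $\bot$. A layer stays at zero until its $a$-bits are enabled. After that, producing its first $c=1$ requires the updates $y,b,y$, in that order, in some cell. The two updates of $y$ lie in different epochs. By induction, layer $l$ has no $c=1$ before epoch $l+1$. So the state after $m$ epochs is not $\top$, whichever permutations are used.

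In both models, induction over the layers shows that $\top$ is the only state fixed by all the limiting updates. Each such update selects the unique conditional maximizer of $V$. Hence $\top$ is the unique maximizer of $V$, and $\pi(\top)\to1$ as $\beta\to\infty$.

### C.3 Sampling With Replacement

Run the limiting dynamics from any state, using independent rate-one Poisson clocks. Call the first layer *live* at time zero. Once a layer is live, define a *success* in it as follows:

- in model (a), an update of any of its bits;
- in model (b), the updates $y,b,y$, in that order, in any of its cells.

A success sets the bit or cell concerned to all ones permanently. This permanently enables the next layer, which we then call live.

In model (a), a success takes expected time $1/m$. In model (b), divide time into windows of length $3/m$. A given cell receives $y,b,y$ in the three successive thirds of a window with probability $(1-e^{-1/m})^3\ge1/(8m^3)$. The $m^3$ cells have independent clocks, so each window yields a success with probability at least $1-e^{-1/8}$. The expected time to a success is thus at most $26/m$.

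In both models, all layers are live after expected time at most $26$. Three further rounds, each of which updates every variable, bring the state to $\top$. They take expected time $3H_n$. Updates occur at total rate $n$, so the expected number of updates needed to reach $\top$ is at most $n(26+3H_n)$. By Markov's inequality, the limiting chain is at the absorbing state $\top$ after $\ell$ updates with probability at least $7/8$.

For fixed $m$, the transition probabilities over the finitely many steps considered here converge to those of the limiting dynamics as $\beta\to\infty$. Since $\pi(\top)\to1$, all the claims of Theorem 4 hold for sufficiently large $\beta$. $\square$
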